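# A Multiscale Path-Following Method for Entropic Optimal Transport with Almost-Linear Bit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity bound of the Proximal-Sinkhorn-Newton method for entropic optimal transport (OT) contains constants whose estimates grow exponentially with the regularization parameter. Network-flow methods avoid such constants, but their almost-linear bounds cover only polylogarithmically many digits of accuracy. We remove both restrictions. An instance with $N$ finite costs and $L$-bit data can be solved deterministically to marginal error $2^{-L}$ in $N^{1+o(1)}L(\log L)^{O(1)}$ bit operations, however large $L$ is. The regularization parameter may be as large as $2^L$. We also show that $\Omega(NL)$ bit operations are necessary, even when only the scaling vectors are requested. The method follows a path defined by a heavy-tailed kernel, corrects all numerical scales simultaneously, and computes only a few new digits of each entry per step, on average.

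**Keywords:** Optimal transport, Matrix scaling, Bit complexity, Path following, Minimum-cost flow.

## 1 Introduction

Entropic regularization is a standard way to compute transport plans (Cuturi, 2013). For marginals $a\in\mathbb R^m_{++}$ and $b\in\mathbb R^n_{++}$ of equal mass, a cost matrix $C$ and a parameter $\beta>0$, the problem is

$$P_\beta=\arg\min\Big\{\sum_{ij}C_{ij}P_{ij}+\frac1\beta\sum_{ij}P_{ij}\ln P_{ij}\;:\;P\ge0,\ P\mathbf 1=a,\ P^\top\mathbf 1=b\Big\}.\tag{1}$$

Let $V$ be the disjoint union of the rows and the columns. A scaling algorithm seeks potentials $z\in\mathbb R^V$ with small marginal error $\rho(z)$, where

$$P(z)_{ij}=\exp(z_i-z_j-\beta C_{ij}),\qquad \rho(z)=\|P(z)\mathbf 1-a\|_1+\|P(z)^\top\mathbf 1-b\|_1 .$$

Our starting point is the analysis of the Proximal-Sinkhorn-Newton method (Anonymous, 2027, Theorem 5). For $m=n$ and probability marginals, it bounds the arithmetic cost of a Sinkhorn stage followed by sparse Newton refinement by

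$$O\Big(n^2\Big[\frac{\beta\|C\|_\infty}{\tilde\lambda\delta}+(1+\tau_{avg}+k_{CG}\tau_{avg})\ln\ln\frac{2\beta \mathrm e^{\sqrt2\delta\beta}s}{\rho_{th}}\Big]\Big).\tag{2}$$

Here $\rho_{th}$ is the tolerance for a Euclidean marginal error, which is at most $\rho(z)$. The number $\tilde\lambda$ bounds the Hessian from below, $\delta$ is a radius of quadratic convergence, $\tau_{avg}$ is the Hessian density, $k_{CG}$ counts conjugate gradient iterations, and $s$ is the largest marginal entry. Two obstacles separate such bounds from the cost of reading the input.

**Dependence on the regularization.** The estimates given for $\tilde\lambda$ and $\delta$ decay exponentially in $\beta$. Better dependence is known. Put $R=\beta\|C\|_\infty$, let the tolerance be $2^{-L}$, and ignore logarithmic factors in the dimension and the marginals. Box-constrained Newton methods need $n^2(1+R)L^{O(1)}$ arithmetic operations (Cohen et al., 2017; Allen-Zhu et al., 2017). The strongly polynomial method of Dadush & Ramachandran (2024), which improves on Linial et al. (1998), needs $n^5L$. The closest result to ours is due to Chen et al. (2022, Section 10) and was made deterministic by van den Brand et al. (2023). It solves (1) in time $n^{2+o(1)}$ when the data and the inverse error are quasi-polynomially bounded, that is, when $L=\log^{O(1)}n$.

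**Dependence on the accuracy.** In that regime, powers of $L$ disappear into the $o(1)$. In general they matter. A linearly convergent method takes about $L$ rounds, and evaluating a residual with $L$ digits costs about $n^2L$ bit operations. The total is quadratic in $L$. The same product arises for iterative solvers of a single diagonally dominant linear system (see Farfan et al., 2025, Section 1). Newton's method needs only $O(\log L)$ steps near the solution, but its linear systems must then be solved to as many as $\Theta(L)$ digits. Iterative solvers bring back the factor $L^2$, and direct solvers cost a matrix inversion.

This leaves the following question.

> Can entropic OT be solved, for every regularization strength and every accuracy, at essentially the cost of one Sinkhorn iteration at the target precision?

We show that it can. We allow $C_{ij}=+\infty$, which forbids the pair $(i,j)$, and assume that a feasible plan exists. Let $E$ be the list of allowed pairs and $N=|E|$. An instance has *length* $L$ if $\beta$, the marginals and the finite costs are multiples of $2^{-L}$ of magnitude at most $2^L$. Here $L$ is any such integer with $L\ge\max(4,\log_2N)$. The total mass need not be one. We count bit operations on a random-access machine, and $\tilde O$ hides a factor $\log^{O(1)}(NL)$.

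**Theorem 1 (Almost-Linear Bit Complexity).** *Given an instance of length $L$, a deterministic algorithm computes dyadic potentials $z$ with*

$$\rho(z)\le2^{-L},\qquad \sum_{ij}|P(z)_{ij}-(P_\beta)_{ij}|\le2^{-L}\tag{3}$$

*in $N^{1+o(1)}L(\log L)^{O(1)}$ bit operations.*

The bracket in (2) measures work in units of one Sinkhorn iteration. At $L$-digit precision, this unit is $\tilde\Theta(n^2L)$ bit operations. Theorem 1 replaces the whole bracket by $n^{o(1)}$ times a polynomial in $\log\log\big(n(1+R)/\rho_{th}\big)$; see Corollary 1. Theorem 4 gives the lower bound $\Omega(n^2L)$.

The proof has three components.

- **A heavy-tailed path.** We replace the lower tail of the exponential by a reciprocal. The resulting path reaches the required accuracy in $10L+1$ long steps, each of which moves an entry by at most $N^{O(1)}$ times its local scale.
- **A multiscale step.** The local scales may differ by a factor $2^{\Theta(L)}$. We nevertheless perform a step with $O(\log^2N)$ minimum-cost flow computations on $O(\log N)$-bit integers.
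- **Incremental evaluation.** We obtain the digits of the residual needed by all the steps in $\tilde O(NL)$ bit operations in total.

## 2 A Heavy-Tailed Path for Entropic Optimal Transport

Regard $(V,E)$ as a bipartite graph. Feasibility rules out isolated vertices, so $|V|\le2N$. For an edge $e=(i,j)$ put $(Bz)_e=z_i-z_j$ and $c_e=\beta C_{ij}$. With $u(z)=Bz-c$ and $d=(a,-b)$, we have $P(z)=\exp u(z)$ and $\rho(z)=\|B^\top P(z)-d\|_1$. Scalar functions act entrywise, and $\mathrm e$ denotes Euler's number.

### 2.1 The modified kernel

Define

$$\phi(v)=\begin{cases}\mathrm e^v,&v\ge0,\\ (1-v)^{-1},&v\le0,\end{cases}\qquad 
\sigma(v)=\phi'(v)^{-1/2}=\begin{cases}\mathrm e^{-v/2},&v\ge0,\\ 1-v,&v\le0.\end{cases}$$

We call $\sigma$ the *local scale*. It is decreasing and $1$-Lipschitz. Moreover, with derivatives taken away from $0$,

$$\phi\sigma=\max(1,1/\sigma),\qquad |(\ln\sigma)'|,\ |(\ln\phi)'|\le 1/\max(1,\sigma).\tag{4}$$

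The Lipschitz property is a form of self-concordance (Nesterov & Nemirovskii, 1994). Splicing a logarithmic barrier to another penalty is also classical (Ben-Tal & Zibulevsky, 1997).

Let $\Lambda=2^{3L}$. For integers $-3L\le t\le7L$, consider the equation

$$B^\top f_t(u(z))=d,\qquad f_t(u)=\mathrm e^{-t}\big(\phi(u+t)-1/\Lambda\big).\tag{5}$$

Apart from a small constant, $f_t$ differs from the exponential only on entries below $\mathrm e^{-t}$. The constant provides an explicit starting point.

**Lemma 1 (The Path).** *Equation (5) has a solution, and all solutions give the same vector $u^t=u(z)$. With $w^t=u^t+t$, every edge satisfies*

$$|u^t_e+c_e|\le4N\Lambda,\qquad (\mathrm e^t2^L+1)^{-1/2}\le\sigma(w^t_e)\le(4N+1)\Lambda .$$

### 2.2 Long steps along the path

Call $z$ *$t$-centered* if $|u_e(z)-u^t_e|\le\sigma(w^t_e)/2$ for all $e$. Let $z_{\rm init}$ equal $-2\Lambda$ on the rows and $0$ on the columns. Let $K$ be the power of two in $[2^{12}N^2,2^{13}N^2)$, and define

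$$\kappa(v,w)=1+\frac{|v-w|}{\min(\sigma(v),\sigma(w))}.$$

Since $\sigma$ is $1$-Lipschitz, $\sigma(v)$ and $\sigma(w)$ differ by a factor of at most $\kappa(v,w)$.

**Lemma 2 (Long Steps).** *Suppose that $z$ is $(t-1)$-centered, or that $t=-3L$ and $z=z_{\rm init}$. Then $v=u(z)+t$ satisfies $\kappa(v_e,w^t_e)\le K/2$ for all $e$.*

The proof adapts the orthogonality argument used for logarithmic barriers; see Wice (2026, Section 2.3) for a version for linear flows.

**Lemma 3 (End of the Path).** *Every $7L$-centered $z$ satisfies (3).*

## 3 Multiscale Method for One Step

Throughout this section, $z$, $t$ and $v$ are as in Lemma 2.

### 3.1 A model with clipped curvature

Let $\sigma_e$ be a power of two within a factor $2$ of $\sigma(v_e)$. Let $\hat\sigma_e(y)$ be $\sigma(v_e+y)$ clipped to $[\sigma_e/K,K\sigma_e]$. Define $\psi_e$ by $\psi_e(0)=\psi_e'(0)=0$ and $\psi_e''=\hat\sigma_e^{-2}$, so that

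$$K^{-2}\le\sigma_e^2\psi_e''\le K^2\quad\text{on }\mathbb R.\tag{6}$$

The step $h$ will approximately minimize

$$\sum_e\psi_e((Bh)_e)+r^\top h,\qquad r=\mathrm e^t\big(B^\top f_t(u(z))-d\big).$$

Freezing $\psi_e''$ at its value at $0$ would give the Newton model for (5). The clipped model has the advantage that its minimizer lies exactly on the path. Indeed, put $x^*=w^t-v$, which is in the range of $B$. By Lemma 2 and monotonicity of $\sigma$, no clipping occurs between $0$ and $x^*_e$. Hence $\psi_e'(x_e^*)=\phi(w^t_e)-\phi(v_e)$, and

$$r=-B^\top\psi'(x^*),\qquad |x_e^*|\le K\sigma_e,\qquad|\psi_e'(x_e^*)|\le K^3/\sigma_e.\tag{7}$$

### 3.2 Decomposition into windows

Grouping variables by magnitude goes back to contraction in flow algorithms (Orlin, 1993) and to layered interior-point steps (Vavasis & Ye, 1996). We use overlapping groups, so no gap between consecutive scales is needed.

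Let $M=K^{14}$. The *level* of $e$ is $\ell_e=\lfloor\log_M\sigma_e\rfloor$. For $\ell\in\mathbb Z$, an *$\ell$-cluster* is a connected component of $(V,\{e:\ell_e<\ell\})$. The *window* $E_\ell$ consists of the edges of levels $\ell$, $\ell+1$ and $\ell+2$. Inside each $(\ell+3)$-cluster, *pin* one $\ell$-cluster with the most vertices, and call the other $\ell$-clusters *free*.

**Lemma 4 (Size of the Windows).** *We have $\sum_\ell|E_\ell|=3N$, and there are at most $|E_\ell|$ free $\ell$-clusters. Each vertex lies in a free $\ell$-cluster for at most $3\log_2(2N)$ values of $\ell$. Given the levels, all windows, the clusters at the ends of their edges, and the members of all free clusters can be listed in $\tilde O(N)$ bit operations.*

Let $W_\ell$ be the set of $k\in\mathbb R^V$ that are constant on $\ell$-clusters, vanish on the pinned ones, and satisfy $\|k\|_\infty\le KM^{\ell+2}$. Write $k_S$ for the value of $k$ on a cluster $S$, and $r(S)=\sum_{i\in S}r_i$. The algorithm accesses $r$ only through numbers $\tilde r_{\ell,S}$, one for each free $\ell$-cluster, with

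$$|\tilde r_{\ell,S}-r(S)|\le M^{-\ell-3}.\tag{8}$$

Every edge leaving an $\ell$-cluster has $\sigma_e\ge M^\ell$, so (7) gives

$$|r(S)|\le K^4M^{-\ell}.\tag{9}$$

Thus $O(\log K)$ significant bits suffice in (8).

**Algorithm 1: Multiscale step**

1. Set $h=0$.
2. Repeat $25\log_2K$ times:
   - Let $x=Bh$. For each $\ell$ with $E_\ell\ne\emptyset$, find $k^\ell$ that minimizes the following function over $W_\ell$ up to additive error $1/M$:
   $$\Psi_\ell(k)=\sum_{e\in E_\ell}\big[\psi_e(x_e+(Bk)_e)-\psi_e(x_e)\big]+\sum_{S\text{ free}}\tilde r_{\ell,S}\,k_S .$$
   - Set $h\leftarrow h+\frac14\sum_\ell k^\ell$, where $k^\ell=0$ for empty windows.
3. Return $z+h$.

**Theorem 2 (Convergence of the Multiscale Step).** *Algorithm 1 returns a $t$-centered point. Throughout its execution, $|x_e|\le2K^4\sigma_e$ for all $e$.*

After rescaling, each window is a convex problem with polynomially bounded parameters. We solve it by piecewise-linear approximation and iterative refinement, in the manner of Hochbaum & Shanthikumar (1990), Ahuja et al. (2003) and Adil et al. (2019). The form we need is the following.

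**Lemma 5 (One Window).** *Let $H\ge2$. Consider a multigraph with $s\le H$ edges, no isolated vertices and a distinguished vertex $0$. Let $\Theta(y)=\sum_{e=(i,j)}\theta_e(y_i-y_j)$, where $|\theta_e'(0)|\le H$ and $0\le\theta_e''\le H$. Then $\Theta$ can be minimized up to error $1/H$ over $\{y_0=0,\ \|y\|_\infty\le1\}$, with a dyadic output of $O(\log H)$ bits per entry, using*

- *$O(\log H)$ minimum-cost flows with $O(s\log H)$ arcs and integer data of magnitude $H^{O(1)}$;*
- *$O(s\log^2H)$ evaluations of the $\theta_e'$ on $[-4,4]$ with error $H^{-O(1)}$;*
- *$s\log^{O(1)}H$ further bit operations.*

## 4 Multiscale Path-Following Method

**Algorithm 2: Multiscale path following**

1. Set $z=z_{\rm init}$.
2. For $t=-3L,\dots,7L$, compute the $\sigma_e$, the windows and the numbers (8), and replace $z$ by the output of Algorithm 1.
3. Return $z$.

Computing $r$ afresh in every step would cost order $NL^2$ in total. Even updating the potentials in ordinary binary form could be too expensive. We therefore store long numbers in *registers*. A register represents $\sum_kD_k2^k$ with integer digits $D_k$. Additions and subtractions are made digit by digit, without carries, and each digit keeps a time-stamped list of its past values.

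**Lemma 6 (Partial Reading).** *Suppose that the number of additions and all digit positions are bounded by $(NL)^{O(1)}$. Adding a dyadic number with $p$ significant bits to a register costs $\tilde O(p)$. Let $X$ be a signed sum of $s$ present or past register values, with a known bound $|X|\le A$. For $0<\varepsilon\le A$, one can compute $X$ with error $\varepsilon$ in $\tilde O(s\log(2A/\varepsilon))$ bit operations.*

The exponentials are updated on a dyadic schedule. This is the idea behind online and relaxed multiplication (Fischer & Stockmeyer, 1974; van der Hoeven, 2002). It applies here because, by Lemma 2, only $O(q\log K)$ digits of the change of an entry over $q$ steps matter during the next $q$ steps.

**Lemma 7 (Incremental Residuals).** *The numbers $\sigma_e$ and $\tilde r_{\ell,S}$ for all steps of Algorithm 2 can be computed, each when it is needed, in $\tilde O(NL)$ bit operations in total.*

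**Theorem 3 (Global Convergence and Complexity).** *Algorithm 2 returns potentials satisfying (3). It uses $O(L\log^2(2N))$ minimum-cost flow computations, each with $O(N\log(2N))$ arcs and integer data of magnitude $(2N)^{O(1)}$, and $\tilde O(NL)$ further bit operations.*

Theorem 1 follows by using the deterministic flow algorithm stated in Appendix A. With the randomized algorithm in the recent preprint of Wice (2026), Theorem 3 instead gives $\tilde O(NL)$ expected bit operations.

We now return to the setting of (2).

**Corollary 1.** *Let $m=n\ge2$, let $a,b$ be probability vectors, and let all costs be finite. Put $R=\beta\|C\|_\infty$ and let $\rho_{th}\le1/2$. Given the binary expansions of $\beta C$, $a$ and $b$, one can compute $z$ with $\rho(z)\le\rho_{th}$ deterministically in*

$$n^{2+o(1)}\,\log\frac{n(1+R)}{\rho_{th}}\,\Big(\log\log\frac{n(1+R)}{\rho_{th}}\Big)^{O(1)}$$

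*bit operations.*

## 5 Lower Bound

The output has only $m+n$ entries, so its size does not show that Theorem 1 is nearly optimal. The reason is that the output depends on many digits of every cost.

**Theorem 4 (Lower Bound).** *Let $m=n$, $a=b=\mathbf 1$, $\beta=1$ and $L\ge2\log_2n+12$. Suppose that an algorithm returns $z$ with $\rho(z)\le2^{-L}$, with probability at least $2/3$, for every cost matrix with $L$-digit entries in $[0,1)$. On the input $C=0$, it reads at least $n^2\lfloor L/2\rfloor/3$ bits in expectation.*

## 6 Conclusion

The bit complexity of entropic OT is $NL$, up to a factor $N^{o(1)}(\log L)^{O(1)}$. No spectral gap, convergence radius or sparsity assumption enters the bound, and $\beta$ enters only through its bit length.

The result is theoretical. Its constants are large, it relies on fast flow algorithms, and we report no experiments. The comparison with (2) is in bit operations: we do not claim a doubly logarithmic count of unit-cost real operations. It would be useful to know whether linear system solves can replace the flow computations at the same total cost.

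## A Notations and Cited Results

| Symbol | Definition |
|---|---|
| $N$, $L$ | number of allowed pairs, length of the instance |
| $\Lambda$, $K$, $M$ | $2^{3L}$, a power of two of order $N^2$, and $K^{14}$ |
| $u^t$, $w^t$ | the solution of (5), and $u^t+t$ |
| $\sigma_e$, $\ell_e$ | rounded local scale and level of an edge |
| $E_\ell$, $W_\ell$ | edges and admissible corrections of a window |

We repeatedly use $|V|\le2N\le K$, $K\ge2^{12}$, $\log K=O(L)$ and $|c_e|+|t|+1\le\Lambda$. Besides linear programming duality and flow decomposition, we use the following results.

**Deterministic flows** (van den Brand et al., 2023, Theorem 1.1). On a graph with $s$ arcs and integer demands, capacities and costs of magnitude $s^{O(1)}$, an exact minimum-cost flow can be computed deterministically in time $s^{1+o(1)}$. The algorithm uses words of polylogarithmic length, so the same bound holds for bit operations.

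**Randomized flows** (Wice, 2026, Theorem 2.1). The same problem has a Las Vegas algorithm with expected time $s\log^{O(1)}s$. This is used only for the remark after Theorem 3.

**Elementary functions** (Brent, 1976). Arithmetic operations, and $\exp$ and $\ln$ on fixed compact intervals of their domains, can be evaluated to $p$ bits in $p\log^{O(1)}p$ bit operations. Standard range reduction extends this, at cost $\tilde O(p)$, to the floating-point numbers used below, whose exponents are bounded by $(NL)^{O(1)}$.

## B Proofs for the Heavy-Tailed Path

Fix a feasible plan $\bar P$. Then $B^\top\bar P=d$ and $0\le\bar P_e\le2^L$.

**Proof of Lemma 1.** The function $f_t-\bar P_e$ is strictly increasing, has a negative limit at $-\infty$, and tends to $+\infty$ at $+\infty$. Hence $\sum_e\int_0^{u_e}(f_t(y)-\bar P_e)\,dy$ is strictly convex and coercive in $u$. It has a unique minimizer on the affine space $\{Bz-c\}$, and its optimality condition is (5).

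Suppose that a solution has $|(Bz)_e|>2\Lambda|V|$ on some edge. Then the sorted values of $z$ have a gap larger than $2\Lambda$ between the ends of this edge. Let $S$ be the set of vertices above the gap, and consider any edge crossing $S$.

- If $(B\mathbf 1_S)_e=1$, then $u^t_e>\Lambda$ and $w^t_e>0$. Hence $f_t(u^t_e)\ge\mathrm e^\Lambda/2>\bar P_e$.
- If $(B\mathbf 1_S)_e=-1$, then $w^t_e<-\Lambda$. Hence $f_t(u^t_e)<0\le\bar P_e$.

Thus $(B\mathbf 1_S)^\top(f_t(u^t)-\bar P)>0$, contradicting (5). This proves the first bound, and $\sigma(w)\le1+|w|$ gives the upper bound on $\sigma$.

The equation of the row $i$ containing $e$ gives $\phi(w^t_e)\le\mathrm e^ta_i+N/\Lambda\le\mathrm e^t2^L+1$. Since $\sigma^{-2}\le\max(1,\phi)$, the lower bound follows. □

**Proof of Lemma 2.** For real $v,w,y$ we have

$$\kappa(v,y)\le\kappa(v,w)\kappa(w,y),\qquad\kappa(v+1,w+1)\le\mathrm e\,\kappa(v,w),\tag{10}$$

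$$\kappa(v,w)\le2+(w-v)(\phi(w)-\phi(v)).\tag{11}$$

For the first inequality, call the two factors $\kappa_1$ and $\kappa_2$. Then
$$|v-y|\le(\kappa_1-1)\sigma(v)+(\kappa_2-1)\kappa_1\sigma(v)=(\kappa_1\kappa_2-1)\sigma(v),$$
and the same holds with $\sigma(y)$. The second inequality follows from (4). For (11), put $\xi=|w-v|/\sigma(v)$. The Lipschitz property gives

$$(w-v)(\phi(w)-\phi(v))\ge|w-v|\int_0^{|w-v|}\frac{dy}{(\sigma(v)+y)^2}=\frac{\xi^2}{1+\xi}\ge\xi-1,$$

and we may exchange $v$ and $w$.

*A comparison claim.* Suppose that vectors $v\le\bar v$ and $w$ satisfy $\kappa(v_e,\bar v_e)\le6$ for all $e$, and

$$\sum_eT_e\le14N^2,\qquad T_e=(w_e-v_e)(\phi(w_e)-\phi(\bar v_e)).$$

We claim that $\kappa(v_e,w_e)\le246N^2$ for all $e$.

A term $T_e$ is negative only if $v_e<w_e<\bar v_e$, and then $|T_e|\le(\bar v_e-v_e)^2/\sigma(\bar v_e)^2\le25$. Hence every $T_e$ is at most $39N^2$. If $w_e\le v_e$, then (11) gives $\kappa(v_e,w_e)\le2+T_e\le41N^2$. If $w_e\ge\bar v_e$, it gives $\kappa(\bar v_e,w_e)\le41N^2$, and we apply (10). In the remaining case, monotonicity of $\sigma$ gives $\kappa(v_e,w_e)\le6$. This proves the claim.

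*The first step.* Let $t=-3L$, $v=u(z_{\rm init})+t$ and $w=w^t$. Define $\bar v$ by $\phi(\bar v)=1/\Lambda+\mathrm e^t\bar P$. Since $\mathrm e^t2^L\le1/\Lambda$, we have $1-\bar v_e\in[\Lambda/2,\Lambda]$, whereas $1-v_e\in[\Lambda,3\Lambda]$. So $v\le\bar v$ and $\kappa(v_e,\bar v_e)\le6$. The vector $w-v$ is in the range of $B$, and $\phi(w)-\phi(\bar v)$ is in the kernel of $B^\top$. Thus $\sum_eT_e=0$, and the claim applies.

*Later steps.* First apply the claim to the exact path. Take $v=w^{t-1}+1$ and $w=w^t$, and define $\bar v$ by $\phi(\bar v)=\mathrm e\,\phi(v-1)$. The vector $w-v=u^t-u^{t-1}$ is orthogonal to $f_t(u^t)-f_{t-1}(u^{t-1})$. By Lemma 1,

$$\sum_eT_e=-\frac{\mathrm e-1}{\Lambda}\sum_e(w_e-v_e)\le8(\mathrm e-1)N^2\le14N^2.$$

If $v_e\ge1$, then $\bar v_e=v_e$. Otherwise (4) gives $v_e\le\bar v_e\le1$, so $\bar v_e-v_e\le1-v_e\le\sigma(v_e)$. It also gives

$$\sigma(\bar v_e)\ge\frac1{\phi(\bar v_e)}\ge\frac1{\mathrm e\,\phi(v_e)}\ge\mathrm e^{-3/2}\sigma(v_e).$$

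Hence $\kappa(v_e,\bar v_e)\le1+\mathrm e^{3/2}<6$, and the claim yields $\kappa(w_e^{t-1}+1,w^t_e)\le246N^2$.

Finally, a $(t-1)$-centered $z$ has $\kappa(u_e(z)+t-1,w_e^{t-1})\le2$. By (10), $\kappa(u_e(z)+t,w^t_e)\le2\mathrm e\cdot246N^2\le K/2$. □

**Proof of Lemma 3.** Let $t=7L$, $v=u(z)+t$ and $w=w^t$. Between $v_e$ and $w_e$ we have $\sigma\ge\sigma(w_e)/2$, so $|\phi(v_e)-\phi(w_e)|\le2/\sigma(w_e)$. Also $|\exp-\phi|\le1$ everywhere. By Lemma 1 and $\mathrm e^{7/2}>32$,

$$|P(z)_e-f_t(u^t_e)|\le\mathrm e^{-t}\big(2+2\sqrt{\mathrm e^t2^L+1}\big)\le5\,\mathrm e^{-t/2}2^{L/2}\le5\cdot2^{-9L/2}.$$

Therefore $\rho(z)\le10N2^{-9L/2}\le2^{-L}$.

By the optimality conditions, $P(z)$ solves (1) for its own marginals. Regard $P(z)-P_\beta$ as a flow, with each edge oriented according to its sign. If this flow had a directed cycle, there would be a nonzero $\xi\in\ker B^\top$ with each $\xi_e$ between $0$ and $(P(z)-P_\beta)_e/2$. Replacing the two plans by $P(z)-\xi$ and $P_\beta+\xi$ would preserve their marginals. By strict convexity it would lower the sum of their objective values, which is impossible.

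The flow therefore decomposes into paths of total value $\rho(z)/2$. Its $\ell_1$ norm is at most $N\rho(z)/2\le5N^22^{-9L/2}\le2^{-L}$. □

## C Proofs for the Multiscale Step

**Proof of Lemma 4.** Each edge belongs to three windows. Adding the edges of $E_\ell$ merges the $\ell$-clusters into the $(\ell+3)$-clusters. The number of components drops by the number of free clusters, which is therefore at most $|E_\ell|$.

If a vertex lies in a free $\ell$-cluster, its cluster at least doubles in size from $\ell$ to $\ell+3$. This happens at most $\log_2|V|$ times in each residue class of $\ell$ modulo $3$. To build the lists, sort the edges by level. For each residue class, process the nonempty windows in increasing order, and relabel only the members of free clusters. □

**Proof of Theorem 2.** Define

$$D_e(y)=\psi_e(y)-\psi_e(x_e^*)-\psi_e'(x_e^*)(y-x_e^*),\qquad\Gamma=\sum_eD_e(x_e).$$

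By (6),

$$\frac{(y-x_e^*)^2}{2K^2\sigma_e^2}\le D_e(y)\le\frac{K^2(y-x_e^*)^2}{2\sigma_e^2}.\tag{12}$$

Initially $\Gamma\le NK^4/2\le K^5$. We show that a round starting with $\Gamma\le K^5$ ends with

$$\Gamma^{\rm new}\le\tfrac34\Gamma+2K^{-6}.\tag{13}$$

In such a round, (12) gives $|x_e-x_e^*|\le K^4\sigma_e$. Put $G_e(y)=D_e(x_e+y)-D_e(x_e)$. This function is convex and vanishes at $0$. By (6),

$$G_e(y)\le2K^6|y|/\sigma_e\qquad\text{for }|y|\le\sigma_e.\tag{14}$$

Write $A_\ell(k)=\sum_{e\in E_\ell}G_e((Bk)_e)$.

*Step 1: each $k^\ell$ nearly minimizes $A_\ell$.* For $k\in W_\ell$, the vector $Bk$ vanishes on edges of level below $\ell$. By (7),

$$\Psi_\ell(k)-A_\ell(k)=\sum_{S\text{ free}}(\tilde r_{\ell,S}-r(S))k_S-\sum_{e:\,\ell_e\ge\ell+3}\psi_e'(x_e^*)(Bk)_e .$$

By (7) and (8), this has magnitude at most $(K^2+2NK^4)/M\le2K^5/M$. Consequently

$$A_\ell(k^\ell)\le\min_{W_\ell}A_\ell+5K^5/M.\tag{15}$$

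*Step 2: the windows together capture the error.* Choose $h^*$ with $Bh^*=x^*$, and sort the values of $h^*-h$. Each gap $\gamma$ between consecutive distinct values defines a vector $\gamma\mathbf 1_S$, where $S$ is the set of vertices above the gap. Let $g^\ell$ be the sum of these vectors over the gaps in $[M^{\ell+1},M^{\ell+2})$. Then $0\le g^\ell\le KM^{\ell+2}$. For each edge, the numbers $(Bg^\ell)_e$ have a common sign and sum to $x_e^*-x_e$.

If $\ell_e<\ell$, then $|x_e^*-x_e|<K^4M^\ell<M^{\ell+1}$, so $(Bg^\ell)_e=0$. Thus $g^\ell$ is constant on $\ell$-clusters. On each $(\ell+3)$-cluster, subtract from $g^\ell$ its value on the pinned cluster. The result lies in $W_\ell$ and has the same differences on $E_\ell$. Hence $\min_{W_\ell}A_\ell\le A_\ell(g^\ell)$.

An edge $e$ belongs to the windows $\ell_e-2$, $\ell_e-1$ and $\ell_e$. The gaps assigned to lower windows have total length at most $KM^{\ell_e-1}\le K\sigma_e/M$. Therefore

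$$\sum_{\ell=\ell_e-2}^{\ell_e}(Bg^\ell)_e=x_e^*-x_e-\varepsilon_e,\qquad|\varepsilon_e|\le K\sigma_e/M .$$

A convex function vanishing at $0$ is superadditive on numbers of a common sign. Together with (12), this gives

$$\sum_\ell A_\ell(g^\ell)\le\sum_e\big[D_e(x_e^*-\varepsilon_e)-D_e(x_e)\big]\le-\Gamma+K^5/M^2.\tag{16}$$

*Step 3: the corrections can be combined.* We have $(Bk^\ell)_e=0$ for $\ell>\ell_e$. The lower windows contribute $\varepsilon_e'=\sum_{\ell\le\ell_e-3}(Bk^\ell)_e$, and a geometric sum gives $|\varepsilon'_e|\le4K\sigma_e/M$. The change in $x_e$ is thus an average of four numbers: $\varepsilon_e'$ and the contributions of the three windows containing $e$. Convexity and (14) give

$$\Gamma^{\rm new}\le\Gamma+\frac14\Big(\sum_\ell A_\ell(k^\ell)+\frac{8NK^7}M\Big).$$

At most $3N$ windows are nonempty. By (15) and (16),

$$\Gamma^{\rm new}\le\frac34\Gamma+\frac14\Big(\frac{K^5}{M^2}+\frac{15NK^5}M+\frac{8NK^7}M\Big)\le\frac34\Gamma+\frac{2K^8}M,$$

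which is (13).

By induction, $\Gamma\le K^5$ throughout, so $|x_e|\le(K^4+K)\sigma_e$. After $25\log_2K$ rounds, $\Gamma\le K^{-5}+8K^{-6}\le K^{-4}/8$. Then (12) and Lemma 2 give $|x_e-x_e^*|\le\sigma_e/(2K)\le\sigma(w^t_e)/2$. □

**Proof of Lemma 5.** Let $\eta$ be a power of two of order $H^{-2}$, with a sufficiently small constant. Start from $y=0$. All iterates will have entries in $\eta\mathbb Z$.

For $\tau\ne0$, let $\tau^+$ be $\tau$ rounded away from zero to a number $\pm2^k\eta$ with $k\ge0$. For $e=(i,j)$ put $\xi=y_i-y_j$, and define

$$\hat\theta_e(\delta)=\int_0^\delta\theta_e'(\xi+\tau^+)\,d\tau\qquad(|\delta|\le2).$$

This function is convex and has $O(\log H)$ linear pieces. Since $|\tau|\le|\tau^+|\le\max(2|\tau|,\eta)$,

$$\theta_e(\xi+\delta)-\theta_e(\xi)\le\hat\theta_e(\delta)\le\tfrac12\big[\theta_e(\xi+2\delta)-\theta_e(\xi)\big]+H\eta^2.\tag{17}$$

Compute the slopes with error $\eta$, round them to $\eta\mathbb Z$, and take running maxima to restore monotonicity. This changes $\hat\theta_e$ by $O(\eta)$.

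Now minimize the sum of the modified functions $\hat\theta_e(\delta_i-\delta_j)$ subject to $\delta_0=0$ and $\|y+\delta\|_\infty\le1$. Replace $y$ by $y+\delta$. If $y^*$ minimizes $\Theta$, then $(y^*-y)/2$ is a feasible choice of $\delta$. So (17) shows that the optimality gap is halved, up to an additive $O(s\eta)$. The initial gap is $O(sH)$, and $O(\log H)$ rounds suffice.

It remains to solve the piecewise-linear problem. Each summand is an affine function plus terms $\alpha\max(0,\delta_i-\delta_j-\gamma)$ with $\alpha\ge0$. The problem is therefore the linear programming dual of a minimum-cost flow problem:

- each such term gives an arc of capacity $\alpha$ and cost $\gamma$;
- the affine parts give the demands;
- the box constraints give uncapacitated arcs of nonnegative cost to and from vertex $0$.

After division by $\eta$, the data are integers of magnitude $H^{O(1)}$. Replacing the infinite capacities by the sum of all finite capacities and absolute demands preserves the optimal value. One flow computation thus gives an optimal flow.

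Consider its residual graph, with the infinite capacities restored. This graph has no negative cycle, and every vertex is reachable from $0$. The distances from $0$ give, up to sign, an optimal dual solution on the grid. To find them, send one unit from $0$ to every other vertex at minimum cost in this graph, with all capacities replaced by the number of vertices. Such a flow is also optimal without capacities. Its support reaches every vertex and uses only shortest-path arcs, so a graph search recovers the distances. □

## D Proofs for Global Convergence and Complexity

**Proof of Lemma 6.** Store the digits in a balanced search tree indexed by register, position and time. Every digit is bounded by a known number $D=(NL)^{O(1)}$, and reading or changing one costs $\tilde O(1)$. This proves the first claim.

Choose integers $k_0<k_1$ with $2^{k_0}\le\varepsilon$, $A\le2^{k_1}$ and $k_1-k_0=O(\log(2A/\varepsilon))$. The digits in positions below $k_0-\lceil\log_2(sD)\rceil$ contribute at most $2^{k_0}$ to $X$. Dropping them leaves a number $X'$ with $|X'|<2^{k_1+1}$. The digits in positions $k_1+2$ and above contribute a multiple of $2^{k_1+2}$. Hence $X'$ is found by summing the remaining digits with their weights and taking the representative of least magnitude modulo $2^{k_1+2}$. □

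**Proof of Lemma 7.** Keep $z$ and $c$ in registers. Computing and loading $c$ costs $\tilde O(NL)$. Number the steps by $p=0,\dots,10L$, so that $t_p=p-3L$. We may assume inductively that the earlier steps produced centered points.

Fix an edge $e$, and let $u_p$ be the value of $u_e(z)$ at the start of step $p$. Put

$$v_p=u_p+t_p,\qquad s_p=\sigma(v_p),\qquad g_p=f_{t_p}(u_p),\qquad\pi_p=\mathrm e^{-t_p}/s_p .$$

Lemma 2 gives $\sigma(w_e^{t_p})/s_p\in[2/K,K/2]$. Centering and (4) give $s_{p+1}/\sigma(w_e^{t_p})\in[1/(2\mathrm e),3/2]$. With Lemma 1 we obtain

$$\frac{s_{p+1}}{s_p},\ \frac{\pi_{p+1}}{\pi_p}\in[K^{-2},K^2],\qquad|u_{p+1}-u_p|\le Ks_p,\qquad2^{-O(L)}\le s_p\le K^2\Lambda.\tag{18}$$

*Step 1: local scales.* By (18), $|v_p|\le s_p+O(L)$. We know $s_p$ within a factor $K^{O(1)}$, from the preceding step or from $s_0\in[\Lambda,3\Lambda]$. For small $\varepsilon$, Lemma 6 therefore gives $v_p$ with error $\varepsilon\max(1,s_p)$ at cost $\tilde O(\log(1/\varepsilon))$. By (4), this determines $s_p$ and $\phi(v_p)$ with relative error $O(\varepsilon)$. In particular, $\sigma_e$ costs $\tilde O(1)$ per step. The same quantities from earlier steps remain available at the same cost.

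*Step 2: dyadic increments.* For $p\ge1$, let $q(p)$ be the largest power of two dividing $p$, and put $\Delta_p=g_p-g_{p-q(p)}$. Put $\Delta_0=g_0$ and $q(0)=10L+1$. We show that in step $p$, at cost $\tilde O(q(p))$, one can compute a dyadic number $\tilde\Delta_p$ with $O(q(p)\log K)$ significant bits such that

$$|\tilde\Delta_p-\Delta_p|\le\pi_pM^{-5}K^{-3q(p)}.\tag{19}$$

Write $q=q(p)$ and $Q=K^{3q}$. The permitted error is $\pi_pQ^{-O(1)}$. For $p\ge1$ write $p'=p-q$. By (18), the ratios $s_{p'}/s_p$ and $\pi_{p'}/\pi_p$ lie in $[1/Q,Q]$, and $|u_p-u_{p'}|\le2Qs_p$.

Suppose first that $\sigma_e\ge1/(4Q)$, which includes the case $p=0$. By (4), $g_p$ is the difference of

$$\mathrm e^{-t_p}\phi(v_p)=\pi_p\max(1,1/s_p)\qquad\text{and}\qquad\mathrm e^{-t_p}/\Lambda=\pi_ps_p/\Lambda .$$

Both terms are at most $Q^{O(1)}\pi_p$. If $p\ge1$, so are the two terms of $g_{p'}$. It suffices to evaluate each term with relative error $Q^{-O(1)}$, which Step 1 does at cost $\tilde O(q)$.

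Suppose next that $\sigma_e<1/(4Q)$. Then $s_p<1/(2Q)$ and $s_{p'}<1$. Both $v_p$ and $v_{p'}$ are on the exponential branch, and

$$\Delta_p=\frac{\pi_p}{s_p}\big(1-\mathrm e^{u_{p'}-u_p}\big)+\frac{\pi_ps_p}\Lambda(\mathrm e^q-1).$$

Both terms are $O(Q\pi_p)$, because $|u_{p'}-u_p|\le2Qs_p<1$. The difference $u_{p'}-u_p$ is a signed sum of four register values. Lemma 6 gives it with error $s_pQ^{-O(1)}$ at cost $\tilde O(q)$, however small $s_p$ is. The other factors, and the function $y\mapsto1-\mathrm e^y$, are needed only with relative error $Q^{-O(1)}$. If $|y|$ is below this error, use $-y$ for $1-\mathrm e^y$. Otherwise $O(\log Q)$ working bits suffice.

In both cases $|\Delta_p|\le Q^{O(1)}\pi_p$, so rounding to $O(\log Q)$ significant bits is compatible with (19).

*Step 3: accumulation.* Let $I(p)=\{i\ge0:i\le p<i+q(i)\}$. These indices are obtained from $p$ by repeatedly clearing its lowest binary one, down to $0$. Thus $g_p=\sum_{i\in I(p)}\Delta_i$. Put $\tilde g_p=\sum_{i\in I(p)}\tilde\Delta_i$. For $i\in I(p)$, (18) gives $\pi_i\le K^{2q(i)}\pi_p$, and the $q(i)$ are distinct positive integers. Hence

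$$|\tilde g_p-g_p|\le\pi_pM^{-5}\sum_{i\in I(p)}K^{-q(i)}\le\pi_pM^{-5}.\tag{20}$$

Now let the edge vary, and keep the vector $B^\top\tilde g_p-d$ in registers. Each $\tilde\Delta_i$ enters two registers in step $i$ and is removed in step $i+q(i)$, if that step occurs. Since $\sum_iq(i)=O(L\log L)$, computing and accumulating all increments costs $\tilde O(NL)$.

*Step 4: cluster sums.* Let $S$ be a free $\ell$-cluster in step $p$, and let $X$ be the sum of these registers over $S$. The contributions of edges inside $S$ cancel exactly. Every edge leaving $S$ has $s_p\ge M^\ell/2$. So (20) gives

$$|\mathrm e^{t_p}X-r(S)|\le2NM^{-\ell-5}\le M^{-\ell-4}.$$

By (9), $|X|\le2K^4\mathrm e^{-t_p}M^{-\ell}$. Lemma 6 gives $X$ with error $\mathrm e^{-t_p}M^{-\ell-4}$ at cost $\tilde O(|S|)$. Multiplying by an $O(\log K)$-bit approximation of $\mathrm e^{t_p}$ yields (8). By Lemma 4, all these sums cost $\tilde O(N)$ per step. □

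**Proof of Theorem 3.** Correctness follows by induction from Lemma 2, Lemma 7 and Theorem 2, and then from Lemma 3. By Lemmas 4 and 7, it remains to implement the rounds of Algorithm 1.

*Reduction of a window.* In window $\ell$, contract each free cluster, identify all pinned clusters with vertex $0$, and substitute $k=KM^{\ell+2}y$. An edge of $E_\ell$ gives the function $\theta_e(\delta)=\psi_e(x_e+KM^{\ell+2}\delta)$. Each free cluster gives an edge to $0$ with a linear function. By (6), (8), (9) and Theorem 2, Lemma 5 applies with $H=M^5$ and $s\le2|E_\ell|$.

*Derivative evaluations.* We need $\psi_e'$ with error $M^{-O(1)}/\sigma_e$ at arguments of magnitude $M^{O(1)}\sigma_e$. Add the corrections directly to the registers of $z$, so that $x_e$ is a signed sum of four register values. Theorem 2 and Lemma 6 give $x_e$ with error $M^{-O(1)}\sigma_e$ at cost $\tilde O(1)$. By (6), this is accurate enough.

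It remains to compute $\psi_e'(x)=\int_0^x\hat\sigma_e(y)^{-2}\,dy$ with relative error $M^{-O(1)}$. By (4) and the clipping, $\ln\hat\sigma_e$ is Lipschitz with constant $K/\max(1,\sigma_e)$. Replacing $v_e$ by an approximation with error $\varepsilon\max(1,\sigma_e)$ therefore changes the integrand by a factor $1+O(K\varepsilon)$. For $\varepsilon=M^{-O(1)}$, Step 1 above supplies such an approximation at cost $\tilde O(1)$.

The integrand has at most four pieces, with explicit endpoints. Each piece is a constant, an inverse square or an exponential. The nonconstant pieces have integrals over $[\alpha,\gamma]$ equal to

$$\frac{\gamma-\alpha}{(1-v_e-\alpha)(1-v_e-\gamma)}\qquad\text{and}\qquad\mathrm e^{v_e+\alpha}(\mathrm e^{\gamma-\alpha}-1).$$

All pieces contribute with the same sign. Evaluating $\mathrm e^y-1$ as in Step 2 above, floating-point arithmetic with $O(\log(NL))$ bits suffices. One derivative evaluation thus costs $\tilde O(1)$.

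*Total cost.* Run Lemma 5 for all windows together, taking disjoint unions of their flow problems. A round then uses $O(\log K)$ flows with $O(N\log K)$ arcs and data bounded by $K^{O(1)}$. Each entry of $k^\ell$ has $O(\log K)$ significant bits, and $k^\ell$ is supported on the free $\ell$-clusters. By Lemmas 4 and 6, updating $z$ costs $\tilde O(N)$ per round.

There are $O(L\log K)$ rounds in all. At the end, the potentials are converted to ordinary binary form at cost $\tilde O(L)$ each. □

**Proof of Corollary 1.** Take $L=\Theta(\log(n(1+R)/\rho_{th}))$ with a sufficiently large constant. Round $\beta C$ to multiples of $2^{-L}$, and use the result as the cost matrix with regularization parameter $1$. Round the marginals up to multiples of $2^{-L}$, and equalize their totals by increasing one entry. This changes the marginals by $O(n2^{-L})$ in $\ell_1$.

Apply Theorem 1. The resulting plan has mass $O(1)$, and restoring the true costs multiplies each entry by $1+O(2^{-L})$. The marginal error for the original instance is therefore $O(n2^{-L})\le\rho_{th}$. □

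## E Proof for the Lower Bound

**Proof of Theorem 4.** Let $z$ be a valid output for $C=0$. Then $P(z)$ has rank one, so each entry equals its row sum times its column sum, divided by the total mass. Hence $P(z)_{ij}\ge1/(8n)$.

Fix $(i,j)$ and an integer $1\le k\le L/2$, and change $C_{ij}$ to $2^{-k}$. This changes one input bit. For the same $z$, the sum of row $i$ decreases by

$$P(z)_{ij}\big(1-\exp(-2^{-k})\big)\ge\frac{2^{-k}}{16n}>2\cdot2^{-L}.$$

So no output is valid for both inputs.

Run the algorithm on the two inputs with the same random bits. Both runs succeed with probability at least $1/3$. In that event their outputs differ, so the run on $C=0$ has read the changed bit. Summing over $i$, $j$ and $k$ proves the bound. □
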